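# Online Configuration of Markov Decision Processes without Observing the Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A configurator repeatedly picks the transition function of an episodic Markov decision process from a continuous set, while an agent follows a fixed, unknown policy. Algorithms designed for this problem watch the agent's trajectory. We ask what is possible when the configurator sees only her total loss in each episode. With this feedback, the available regret bounds are either exponential in the horizon or nearly linear in the number of episodes $T$. We show that both defects disappear on *round* decision spaces, which include the total variation balls of any radius around any transition function. If each state is constrained separately, the regret is $\widetilde{\mathcal O}(\sqrt T)$ times a polynomial in the size of the process, with no dependence on the radius and no assumption on the nominal dynamics. If the constraints couple different states, the regret is a polynomial times $\widetilde{\mathcal O}(T^{2/3})$, and no smaller exponent is possible in general with a polynomial factor.

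## Introduction

In online configuration (Maran et al. 2024), the learner controls the dynamics of a Markov Decision Process (MDP) and someone else chooses the actions. Maran et al. observe that this is a Lipschitz bandit, for which generic methods give regret $T^{(p+1)/(p+2)}$ on a decision space of dimension $p$. They then obtain regret $\widetilde{\mathcal O}(|X|\sqrt T+H|X|)$, where $X$ is the state space and $H$ the horizon.

These two bounds use different information. A Lipschitz bandit algorithm receives one number per episode, whereas the second bound needs every state, action and loss on the agent's path. The difference matters in their example of a hotel that sets prices against a rival. The hotel knows its own revenue, but the states are the rival's bookings, which it is unlikely to see. This raises our question: *does the configurator need to observe the agent at all?*

For arbitrary decision spaces she does, since the agent's policy can hide a combination lock. On the balls for which Maran et al. give linear programs, however, she can push a little probability toward any state of the next layer. Such pushes are costly, and exploring with them leads only to a $T^{2/3}$ rate. To reach $\sqrt T$, she must learn to reach each relevant state *almost for free*, without ever being told that she has reached it. We show that she can, by using her own loss as a detector.

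### Related Work

**Configurable MDPs.** The model is due to Metelli, Mutti, and Restelli (2018). Ramponi et al. (2021) study regret over finitely many configurations, and Maran et al. (2024) over a continuous set. Both observe trajectories.

**Restricted feedback.** With aggregate losses and visible trajectories, polynomial $\sqrt T$ regret is known (Efroni, Merlis, and Mannor 2021; Cohen et al. 2021). The closest work is by Zhuo, Gupta, and Nagarajan (2026), who also hide the trajectory. With $A$ actions and $k$ states per layer, they obtain regret roughly $(Ak)^H\sqrt T$ and prove that $A^{H/2}\sqrt T$ is unavoidable. For ordered MDPs their bound is exponential in $k$ instead. Their algorithm applies to products of polytopes if vertices are treated as actions. On round sets we replace its exponential factor by a polynomial. Coupled constraints lie outside their model.

**Techniques.** We use the following known ideas:

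- barycentric spanners (Awerbuch and Kleinberg 2008) and stopping rules for relative error (Dagum et al. 2000);
- the performance difference identity (Kakade and Langford 2002);
- backward policy search (Bagnell et al. 2003) from a policy cover (Misra et al. 2020);
- learning automata from counterexamples (Beimel et al. 2000), with the determinant potential of linear bandits (Dani, Hayes, and Kakade 2008).

Our lower bounds combine a combination lock, the obstacle behind exponential bounds such as that of Zhuo et al., with the costly observations of partial monitoring (Cesa-Bianchi, Lugosi, and Stoltz 2006).

### Original Contribution

We measure the shape of the decision space by a scale-free ratio $\kappa$, which equals $2$ for $\ell_1$ balls. We determine the best exponent of $T$ among regret bounds polynomial in $|X|$, $|A|$ and $\kappa$. It is $1/2$ for rectangular spaces (Theorems 1 and 2) and $2/3$ for general convex spaces (Theorems 3 and 4). Polynomial dependence on $\kappa$ is necessary. The upper bounds also allow the agent to randomize. The main new step builds a cover of near-optimal configurations from scalar feedback, with errors that do not multiply across layers.

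## Problem Formulation

### Online MDPs

The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$, and $N=|X|$. The action set $A$ is finite. A *configuration* $P$ assigns a distribution $P(\cdot|x,a)$ on $X_{h+1}$ to each $(x,a)\in X_h\times A$. The agent follows a fixed policy $\pi:X\to\Delta(A)$. Each visited pair generates an independent loss from a fixed distribution on $[0,1]$, and $\ell(x)$ is the mean loss at $x$ under $\pi$.

We write $(P^\pi W)(x)=\sum_{a,y}\pi(a|x)P(y|x,a)W(y)$. The value function satisfies $V^P=\ell+P^\pi V^P$ and $V^P(x_H)=0$. The probability of visiting $x$ is $d^P(x)$. Finally, $\mathrm{sp}_h(W)=\max_{X_h}W-\min_{X_h}W$.

### Blind Configuration

The configurator knows the layers, $A$, $T$, and a compact convex set $\mathcal I$ of configurations. She knows neither $\pi$ nor the losses. In episode $t$ she picks $P_t\in\mathcal I$ and observes **only the total loss** $Z_t\in[0,H]$.

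### Performance Metric

Let $J(P)=V^P(x_0)$, and let $P^*$ minimize $J$ on $\mathcal I$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\big(J(P_t)-J(P^*)\big).$$
The notation $\widetilde{\mathcal O}$ hides logarithmic factors in all parameters.

## Generality of the Setting and Interpretation

**Definition 1.** The set $\mathcal I$ is *$\kappa$-round*, for $\kappa\ge1$, if the following hold for some $\epsilon\in(0,1]$.

1. For all $P,P'\in\mathcal I$ and all $(x,a)$, we have $\frac12\|P(\cdot|x,a)-P'(\cdot|x,a)\|_1\le\kappa\epsilon$.
2. There are configurations $U^y\in\mathcal I$, one for each $y\ne x_0$, with this property. For $y,y'\in X_{h+1}$, the difference $U^y(\cdot|x,a)-U^{y'}(\cdot|x,a)$ equals $\epsilon(\mathbf 1_y-\mathbf 1_{y'})$ if $x\in X_h$, and is zero otherwise.

The set is *rectangular* if $\mathcal I=\prod_x\mathcal I_x$, where $\mathcal I_x$ constrains only the rows $(P(\cdot|x,a))_{a\in A}$.

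The three continuous spaces of Maran et al. below are round, for every nominal transition function $\overline P$ and every radius $\beta>0$. To see this, obtain $U^y$ from $\overline P$ by replacing each row in the layer before $y$ with $(1-\epsilon)\overline P(\cdot|x,a)+\epsilon\mathbf 1_y$.

| Constraint on $P-\overline P$ | $\epsilon$ | $\kappa$ | Rectangular |
|---|---|---|---|
| each row has $\ell_1$ norm at most $\beta$ | $\min\{1,\beta/2\}$ | $2$ | yes |
| each entry has modulus at most $\beta$ | $\min\{1,\beta\}$ | $N$ | yes |
| total $\ell_1$ norm at most $\beta$ (model attacks) | $\min\{1,\beta/(2N\lvert A\rvert)\}$ | $2N\lvert A\rvert$ | not in general |

Unequal radii multiply $\kappa$ by at most the ratio of the largest to the smallest.

## Rectangular Settings

Let $P\oplus_hQ$ follow $P$ on the layers before $h$ and $Q$ on the others. For $p\in\mathcal I_h:=\prod_{x\in X_h}\mathcal I_x$, let $(B,p,Q)_h$ follow $B$ before layer $h$, $p$ on layer $h$, and $Q$ afterwards. A *slice* of a function $F$ is a map $p\mapsto F((B,p,Q)_h)$. Slices of $J$ are affine.

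A *spanner* of a compact set $\mathcal K\subset\mathbb R^n$ is a basis of its linear span, taken from $\mathcal K$, in which every point of $\mathcal K$ has coefficients in $[-2,2]$. One always exists (Awerbuch and Kleinberg 2008).

### Algorithm

The algorithm keeps a level $L<J(P^*)$ and works with the positive function $G=J-L$, whose minimum is $G^*$. Its parameters are
$$\zeta=\frac1{100N},\quad C=48N\kappa^2,\quad \bar\lambda=\frac{C\kappa}{3\zeta},\quad \xi=\frac{\zeta}{30C},\quad \eta=\frac{\xi}{18\bar\lambda},\quad \theta=\frac{\eta}{12N^2|A|},$$
together with $\Lambda=2\ln(2T)$ and $\tau_0=\kappa^5N^9(H|A|)^{3/2}/\sqrt T$. There are four subroutines.

**Query$(P)$** estimates $G(P)$. It plays $P$ until the mean $\bar Z_n$ of its $n$ observations satisfies $H\sqrt{\Lambda/n}\le\frac\theta2(\bar Z_n-L)$, and returns $\bar Z_n-L$.

**Fit** estimates a slice $f$ of $G$. It starts from $\hat f=0$ and $\tau=33H$. While $\tau>\tau_0$, it does the following:

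1. Halve $\tau$ and set $u=\hat f+\tau$.
2. Query the points that give a spanner of $\{(p,1)/u(p):p\in\mathcal I_h\}$.
3. Replace $\hat f$ by the affine interpolant of the answers.

**Sweep$(F,\mathcal B)$** takes a finite pool $\mathcal B\subset\mathcal I$ and a function $F$ that depends only on the layers before some $k$. It starts from any $Q\in\mathcal I$. For $h=k-1,\dots,0$, it obtains an estimate $\hat F_B$ of the slice $F_B(p)=F((B,p,Q)_h)$ for each $B\in\mathcal B$. It then sets layer $h$ of $Q$ to a minimizer over $p$ of
$$\max_{B\in\mathcal B}\ \frac{\hat F_B(p)}{\min_{p'}\hat F_B(p')}.$$
At the end it returns $Q$. When $F=G$, we take $k=H$ and the estimates come from Fit.

**Probe$(z,S,\mathcal B)$** looks for a cheap way to visit $z\in X_k$, where $1\le k<H$.

1. For each $y\in X_{k+1}$, query $S$ with its layer $k$ replaced by that of $U^y$. Let $y^+$ and $y^-$ give the largest and smallest answers.
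2. Let $S^\pm$ be $S$ with only the rows of $z$ replaced by those of $U^{y^\pm}$. Define
$$G_0(P)=G(P\oplus_kS),\qquad G_\pm(P)=G(P\oplus_kS^\pm),\qquad r=G_+-G_-.$$
3. Let $\lambda$ increase through the values $\bar\lambda2^{-j}$, from the largest one not exceeding $\tau_0/H$ up to $\bar\lambda$. For each, run Sweep$(G_0-\lambda r,\mathcal B\cup\{S\})$, applying Fit to $G_0,G_+,G_-$ separately.
4. As soon as a fitted slice contains a configuration $P$ with $2\lambda\hat r\ge\hat G_0$, stop and return $P\oplus_kS$. If this never happens, return $S$.

The function $r$ is proportional to $d^P(z)$. It is the detector that replaces observation of the agent.

> **Algorithm 1: Blind Rectangular Configuration Search**
>
> Set $L=-10H$, and let $\mathcal B$ contain one arbitrary configuration. Repeat the following phase.
> 1. Set $\mathcal B'=\emptyset$.
> 2. Repeat $N$ times: compute $S=$ Sweep$(G,\mathcal B\cup\mathcal B')$, then add to $\mathcal B'$ both $S$ and Probe$(z,S,\mathcal B)$ for every $z\notin\{x_0,x_H\}$.
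> 3. Let $g=$ Query$(S)$. If $g\le4\tau_0$, play $S$ in all remaining episodes.
> 4. Otherwise set $L\leftarrow L+g/2$ and $\mathcal B\leftarrow\mathcal B'$.

When each $\mathcal I_x$ is a polytope, all these optimizations reduce to linear and linear-fractional programs.

### Upper and Lower Regret Bounds

Complete proofs of all theorems follow the references.

**Theorem 1.** *If $\mathcal I$ is rectangular and $\kappa$-round, Algorithm 1 has regret*
$$R_T=\widetilde{\mathcal O}\big(\kappa^5|X|^9(H|A|)^{3/2}\sqrt T\big).$$

*Proof Sketch.* Measuring $G(P)$ to a fixed relative error costs regret of order $1/G^*$, however bad $P$ is. It therefore suffices to shrink $G^*$ by a constant factor with polynomially many queries. Sweep does so if the pool nearly maximizes $d^P(x)/G(P)$ for each state $x$ that matters. Such a state has a strong detector, so Probe can renew the pool. The other states may be configured badly during Probe. If this caused much damage, a single push past them would already reach the target cheaply. □

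**Theorem 2.** *Let $12\le\kappa\le2^{H-3}$ and $T\ge4$. There is a rectangular $\kappa$-round space with $|X|=2H$ and $|A|=2$ on which every algorithm has $R_T\ge\frac1{18}\min\{T,\sqrt{\kappa T}\}$ for some deterministic agent and some losses.*

*Proof Sketch.* The agent's actions form a secret word. A slightly better state is reached either by guessing the word or by a push that succeeds with probability of order $1/\kappa$. □

## Non-Rectangular Settings

We now assume only that $\mathcal I$ is convex and $\kappa$-round. Pieces of different configurations can no longer be spliced together, so we learn $J$ on all of $\mathcal I$.

### Algorithm

A *model* is a pair $M=(\pi,\ell)$. Fix $P^0\in\mathcal I$ and a reference state $x_h^\circ$ in each layer. The *profile* of $P$ under $M$ is the pair $(j,v)$ given by
$$j=\frac{J_M(P)}{\kappa H},\qquad v(x)=\epsilon\big(V_M^P(x)-V_M^P(x_h^\circ)\big)\quad(x\in X_h,\ h\ge1).$$
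Profiles are compared in the seminorm $\|(j,v)\|=\max\{|j|,\max_h\mathrm{sp}_h(v)\}$. The *feature vector* is $\psi_M(P)=(1,j,v,u)$, where
$$u(x,a)=\frac1{\kappa\epsilon}\big(P(\cdot|x,a)-P^0(\cdot|x,a)\big)\cdot v.$$
Its entries have modulus at most $H$. We pad it with zeros to dimension $n=3N|A|$, and set $\delta=H^2\sqrt n\,(\kappa T)^{-1/3}$. Lemma 6 shows how to measure a true profile to within $\delta$.

> **Algorithm 2: Blind Convex Configuration Search**
>
> Start with an empty list $\mathcal S$ and repeat.
> 1. Choose a model $M'$ whose profiles are within $\delta$ of the measured ones on $\mathcal S$.
> 2. Choose configurations $P^1,P^2,\dots$ whose features form a spanner of $\psi_{M'}(\mathcal I)$, and measure their profiles.
> 3. If some measurement differs from the profile under $M'$ by more than $5H\delta\sqrt{|\mathcal S|+1}$, add one such $P^i$ to $\mathcal S$.
> 4. Otherwise play a minimizer of $J_{M'}$ in all remaining episodes.

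We make no claim about the running time of this algorithm.

### Theoretical Guarantees

**Theorem 3.** *If $\mathcal I$ is convex and $\kappa$-round, Algorithm 2 has regret*
$$R_T=\widetilde{\mathcal O}\big(H^5|X|^2|A|^2(\kappa T)^{2/3}\big).$$

*Proof Sketch.* The Bellman equations of either model are linear in the features of the other. Agreement on a spanner therefore implies agreement everywhere, while each disagreement doubles a determinant built from the true features. □

**Theorem 4.** *Let $8\le T\le2^{H-3}$. There is a convex $1$-round space with $|X|=2H$ and $|A|=2$ on which every algorithm has $R_T\ge T^{2/3}/8$ for some deterministic agent and some losses.*

*Proof Sketch.* We reuse the secret word. Pushes are now unrestricted, but the constraint ties them to a toll in the first step. □

Taking $T=2^{H-3}$ rules out every bound $\mathrm{poly}(|X|,|A|,\kappa)\,T^c$ with $c<2/3$.

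## Conclusions

On round rectangular spaces, hiding the entire trajectory costs the configurator only a polynomial factor in the $\sqrt T$ regret bound. Coupled constraints raise the exponent to $2/3$, although they do not affect the bounds of Maran et al. for visible trajectories.

**Future Works.** Our polynomials are large and far from the lower bounds. Also, Theorem 4 uses a purpose-built space. For the specific space of model attacks, we leave open whether Theorem 3 can be improved to $\sqrt T$.

## Omitted Proofs

### Preliminaries

By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-1/T$,
$$\Big|\sum_{i=s}^t\big(Z_i-J(P_i)\big)\Big|\le H\sqrt{\Lambda(t-s+1)}\qquad\text{for all }s\le t\le T.$$
Both upper bounds are proved on this event. Its complement contributes at most $H$ to the regret, and there the algorithms play arbitrarily if a step is undefined. They halt after episode $T$.

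Roundness gives, for $P,P'\in\mathcal I$, $x\in X_h$ and any $W$,
$$|(P^\pi W-P'^\pi W)(x)|\le\kappa\epsilon\,\mathrm{sp}_{h+1}(W).\tag{1}$$

An *objective of depth $k$* is a function of the form
$$F(P)=\text{const}+\sum_{h<k}\sum_{x\in X_h}d^P(x)\ell(x)+\sum_{x\in X_k}d^P(x)\phi(x).$$
In particular, $J$ and $G$ have depth $H$. Given $Q$, let $W=\phi$ on $X_k$ and $W=\ell+Q^\pi W$ on earlier layers. Telescoping $F(P\oplus_iQ)-F(P\oplus_{i+1}Q)$ gives
$$F(P\oplus_hQ)-F(P)=\sum_{i=h}^{k-1}\sum_{x\in X_i}d^P(x)\,(Q^\pi W-P^\pi W)(x).\tag{2}$$
The *local error* of $Q$ is $I(x)=\max_{P\in\mathcal I}(Q^\pi W-P^\pi W)(x)\ge0$.

### Rectangular Settings

We may assume $\tau_0\le H$, since otherwise Theorem 1 follows from $R_T\le HT$. By rectangularity, we take $P^*$ optimal from every state. Lemmas 1–5 concern one phase in which $\tau_0\le G\le11H$ on $\mathcal I$.

**Lemma 1.** *Query$(P)$ has error at most $\theta G(P)$ and incurs regret at most $H+9H^2\Lambda/(\theta^2\tau_0)$.*

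*Proof.* Let $b=H\sqrt{\Lambda/n}$, which bounds the error after $n$ plays. At stopping, $b\le\frac\theta2(G(P)+b)$, so $b\le\theta G(P)$. The stopping rule holds once $b\le\theta G(P)/3$, so there are at most $1+9H^2\Lambda/(\theta G(P))^2$ plays. Each costs at most $\min\{H,G(P)\}$. □

**Lemma 2.** *Fit makes $\widetilde{\mathcal O}(N^2|A|)$ queries, and its output satisfies $|\hat f-f|\le\eta f$ on $\mathcal I_h$.*

*Proof.* We maintain $|\hat f-f|\le(f+\tau)/4$, which holds initially because $f\le11H$. After $\tau$ is halved, this invariant gives
$$\tfrac12(f+\tau)\le u\le\tfrac32(f+\tau).$$
The spanner has at most $N^2|A|$ points $p_i$. Every $p$ satisfies $(p,1)=\sum_ic_i\frac{u(p)}{u(p_i)}(p_i,1)$ with $|c_i|\le2$. Hence the new interpolant has error at most
$$\sum_i2\,\frac{u(p)}{u(p_i)}\,\theta f(p_i)\le6N^2|A|\theta\,(f(p)+\tau)=\frac\eta2(f(p)+\tau).$$
This preserves the invariant. At the end $\tau\le\tau_0\le f$, which gives the claim. □

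We next define what a pool must provide. For a nonterminal state $x$, let
$$w(x)=\max_{P\in\mathcal I}\frac{d^P(x)}{G(P)},\qquad\text{so that}\qquad d^P(x)\le w(x)G(P),\quad w(x)\le1/G^*.$$

**Definition 2.**

- A pool *$c$-covers* $x$ if it contains some $B$ with $d^B(x)/G(B)\ge w(x)/c$.
- A set $D$ of nonterminal states is *$\mu$-harmless* if, for every $Q\in\mathcal I$, some $Y\in\mathcal I$ agrees with $Q$ on $D$ and satisfies $G(P\oplus_hY)\le(1+\mu)G(P)$ for all $P\in\mathcal I$ and all $h$.
- A pool is *$(c,\mu)$-adequate* if the nonterminal states that it does not $c$-cover form a $\mu$-harmless set.

Subsets of harmless sets are harmless, so enlarging a pool preserves adequacy.

**Lemma 3.** *Let $\mathcal B$ be $(3C,\frac1{10})$-adequate. Let $F$ be an objective of depth $k$ with $F\le cG$ on $\mathcal I$, where $1\le c\le\frac65$. Suppose that every slice in Sweep$(F,\mathcal B)$ is positive and estimated with relative error at most $\xi$. Then the output $Q$ satisfies:*

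*(a) $w(x)I(x)\le\zeta$ for each $3C$-covered state $x$ before layer $k$;*

*(b) $F(P\oplus_hQ)\le\frac65cG(P)\le2G(P)$ for all $P\in\mathcal I$ and $h\le k$.*

*Proof.* We use backward induction. Part (b) is immediate for $h=k$. Assume it holds for $h+1$.

Choosing rows that minimize $(P^\pi W)(x)$ at each $x\in X_h$ minimizes all slices $F_B$ simultaneously. At that point the criterion of Sweep is at most $\frac{1+\xi}{1-\xi}$. The selected point $p$ therefore satisfies, for every $B$,
$$F_B(p)\le\Big(\frac{1+\xi}{1-\xi}\Big)^2\min F_B\le(1+5\xi)\min F_B.$$
Moreover, $\min F_B\le F(B\oplus_{h+1}Q)\le2G(B)$. Thus
$$\sum_{x\in X_h}d^B(x)I(x)=F_B(p)-\min F_B\le10\xi G(B).$$
Taking a $B$ that covers $x$ gives $w(x)I(x)\le30C\xi=\zeta$. This is (a) on layer $h$.

Let $Y$ agree with $Q$ on the uncovered states, as in Definition 2. Apply (2) to $P'=P\oplus_hY$. The uncovered states contribute zero, so
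$$F(P\oplus_hQ)\le F(P')+N\zeta G(P')\le\Big(c+\frac1{100}\Big)\frac{11}{10}G(P)\le\frac65cG(P).\qquad\square$$

With $F=G$, Lemmas 2 and 3 show that if $\mathcal B$ is $(3C,\frac1{10})$-adequate, every $S$ computed in the phase satisfies
$$G(P\oplus_hS)\le\tfrac65G(P)\ \text{ for all }P,h,\qquad\text{and hence}\qquad G(S)\le\tfrac65G^*.\tag{3}$$
Call $z\in X_k$ *visible under $S$* if $w(z)\,\epsilon\,\mathrm{sp}_{k+1}(V^S)>\zeta/\kappa$.

**Lemma 4.** *Let $\mathcal B$ be $(3C,\frac1{10})$-adequate, let $S$ satisfy (3), and let $z\ne x_0$ be visible under $S$. Then the output of Probe$(z,S,\mathcal B)$ $C$-covers $z$.*

*Proof.* **(Part 1)** *The detector.* Put
$$\sigma=\epsilon\,\mathrm{sp}_{k+1}(V^S),\qquad\sigma'=\epsilon\big(V^S(y^+)-V^S(y^-)\big).$$
The values queried in step 1 equal $\epsilon V^S(y)$ plus a constant. By (1) they are at most $G(S)+\kappa\sigma$. Visibility gives $G^*\le1/w(z)<\kappa\sigma/\zeta$, so each answer has error at most $2.2\,\theta\kappa\sigma/\zeta\le\sigma/8$. Therefore $\sigma'\ge\sigma/2$. By Definition 1 and (1),
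$$r(P)=\sigma'd^P(z),\qquad G_\pm(P)\le G_0(P)+\kappa\sigma d^P(z)\le G_0(P)+2\kappa r(P).$$
In particular, $F=G_0-\lambda r$ is an objective of depth $k$, and $F\le\frac65G$ by (3).

**(Part 2)** *The stopping test.* On each fitted slice, Lemma 2 gives
$$|\hat G_0-G_0|+\lambda|\hat r-r|\le\eta(1+2\lambda)G_0+4\eta\kappa\lambda r\le3\eta\bar\lambda(G_0+\lambda r)=\frac\xi6(G_0+\lambda r).$$
So $2\lambda r-G_0$ is estimated to within $\frac15(G_0+\lambda r)$. There are two cases.

- At a point where the test fires, $\lambda r\ge G_0/3$.
- On a slice where it does not fire, $\lambda r<2G_0/3$ everywhere. Then $F>G_0/3$ and $|\hat F-F|\le\xi F$.

**(Part 3)** *Local errors in a completed sweep.* Suppose the sweep for $\lambda$ finishes without the test firing, with output $Q$. Then Lemma 3 applies. We claim that
$$w(x)I(x)\le7\kappa^2\quad\text{for every }x\in X_h,\ h<k.\tag{4}$$
For covered states this follows from Lemma 3(a). Let $x$ be uncovered, and put $\sigma^*=\epsilon\,\mathrm{sp}_{h+1}(V^{P^*})$.

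We first bound $\sigma^*$. Let $P$ attain $w(x)$, and let $y$ maximize $V^{P^*}$ on $X_{h+1}$. Harmlessness gives a $Y$ that agrees with $U^y$ at $x$ and has $G(P\oplus_hY)\le\frac{11}{10}G(P)$. Expand $G(P\oplus_hY)-G(P^*)$ by (2), using the value function of $P^*$. All terms are nonnegative. The term of $x$ is at least $d^P(x)\sigma^*$, because $P^*$ does at least as well at $x$ as every $U^{y'}$. Hence $w(x)\sigma^*\le2$.

Now, for any $y\in X_{h+1}$, let $P^y$ follow $S$ before layer $h$, $U^y$ on layer $h$, and $P^*$ afterwards. By (1) and (3),
$$G(P^y)\le G(S\oplus_hP^*)+\kappa\sigma^*\le\tfrac65G^*+\kappa\sigma^*.$$
The number $F(P^y\oplus_{h+1}Q)$ is positive, since it lies on the fitted slice with prefix $S$. It is at most $2G(P^y)$ by Lemma 3(b). As $y$ varies, it equals $\epsilon W(y)$ plus a constant. Therefore
$$\epsilon\,\mathrm{sp}_{h+1}(W)\le2\big(\tfrac65G^*+\kappa\sigma^*\big).$$
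By (1), $w(x)I(x)\le2\kappa(\frac65+2\kappa)\le7\kappa^2$, which proves (4).

**(Part 4)** *The test must fire.* In a completed sweep $F(Q)>0$, since $Q$ lies on the last slice. Let $P$ attain $w(z)$. By (2), (3) and (4),
$$0<F(Q)\le F(P)+7N\kappa^2G(P)\le\big(\tfrac65-\lambda\sigma'w(z)+7N\kappa^2\big)G(P).$$
A sweep can therefore finish only if $\lambda\sigma'w(z)<8N\kappa^2=C/6$.

The quantity $\lambda\sigma'w(z)$ is at most $1$ for the first value of $\lambda$. By visibility it is at least $C/6$ for $\bar\lambda$. Since $\lambda$ doubles, the test fires at some value with $\lambda\sigma'w(z)\le C/3$. By Part 2, the returned configuration $B$ satisfies
$$\frac{d^B(z)}{G(B)}\ge\frac1{3\lambda\sigma'}\ge\frac{w(z)}C.\qquad\square$$

**Lemma 5.** *If $\mathcal B$ is $(3C,\frac1{10})$-adequate, the final pool $\mathcal B'$ of the phase is $(C,\frac1{30})$-adequate.*

*Proof.* There are $N-1$ nonterminal states. So in one of the $N$ repetitions, the set of states $C$-covered by $\mathcal B'$ does not grow. Fix the $S$ of that repetition.

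All states visible under $S$ are $C$-covered after the repetition. This follows from Lemma 4, and for $x_0$ from (3). They were therefore covered before $S$ was computed, and Lemma 3(a) gives $w(x)I(x)\le\zeta$ for them. At invisible states the same inequality follows from (1). By (2),
$$G(P\oplus_hS)\le(1+N\zeta)G(P)\quad\text{for all }P,h.$$

Let $D$ be the set not $C$-covered by the final pool. Its states are invisible under $S$. Given $Q$, let $Y$ follow $Q$ on $D$ and $S$ elsewhere. By (2) and (1),
$$G(P\oplus_hY)-G(P\oplus_hS)\le N\zeta\,G(P\oplus_hY).$$
Combining the two displays gives $G(P\oplus_hY)\le\frac{101}{99}G(P)\le\frac{31}{30}G(P)$. □

**Proof of Theorem 1.** We show that every phase starts with $\tau_0\le G\le11H$ and a $(3C,\frac1{10})$-adequate pool. Initially $10H\le G\le11H$, so every set is $\frac1{10}$-harmless with $Y=Q$.

In a phase with these properties, (3) and Lemma 1 give $\frac23G^*\le g\le\frac43G^*$. If the algorithm continues, the next function $G'=G-g/2$ satisfies
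$$G/3\le G'\le G,\qquad\tau_0<g/4\le\min G'\le\tfrac23G^*.$$
By the first pair of inequalities, $C$-covered states become $3C$-covered, and $\frac1{30}$-harmless sets become $\frac1{10}$-harmless. Lemma 5 thus completes the induction. The second chain shows that there are $\widetilde{\mathcal O}(1)$ phases.

Each pool has $\mathcal O(N^2)$ members. A phase runs $\widetilde{\mathcal O}(N^2)$ sweeps, each with $\mathcal O(HN^2)$ calls to Fit. The total number of queries is therefore $\widetilde{\mathcal O}(HN^6|A|)$. The configuration played after the last phase has gap at most $G(S)\le8\tau_0$. Since $1/\theta=\mathcal O(\kappa^5N^6|A|)$, Lemma 1 gives
$$R_T\le\widetilde{\mathcal O}\big(\kappa^{10}N^{18}H^3|A|^3/\tau_0\big)+8\tau_0T+H.$$
Substituting $\tau_0$ proves the theorem. □

### Non-Rectangular Settings

We may assume $\delta\le1$, since otherwise the bound of Theorem 3 is trivial.

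**Lemma 6.** *The true profile of any $P\in\mathcal I$ can be measured to within $\delta$ in $\widetilde{\mathcal O}(NH^8/\delta^2)$ episodes.*

*Proof.* For $y\ne x_0$, the function $f_y(\alpha)=J((1-\alpha)P+\alpha U^y)$ is a polynomial of degree at most $H$. By convexity, every $\alpha\in[0,1]$ can be played. Since $\partial J/\partial P(y|x,a)=d^P(x)\pi(a|x)V^P(y)$, Definition 1 gives
$$f_y'(0)-f_{x_h^\circ}'(0)=v(y)\qquad(y\in X_h).$$

Put $\delta_0=\delta/(16H^2)$. Estimate $f_y$ to within $\delta_0$ at each multiple of $1/(2H^2)$ in $[0,1]$, using $\lceil H^2\Lambda/\delta_0^2\rceil$ episodes per point. Choose a polynomial of degree at most $H$ within $\delta_0$ of these estimates. Its difference $e$ from $f_y$ is at most $2\delta_0$ in modulus on the grid.

Markov's polynomial inequality states that $\|e'\|_\infty\le2H^2\|e\|_\infty$ on $[0,1]$. Every point is within $1/(4H^2)$ of the grid, so $\|e\|_\infty\le2\delta_0+\frac12\|e\|_\infty$. Hence $|e'(0)|\le8H^2\delta_0=\delta/2$. This determines $v$ with error of span at most $\delta$ on each layer. The estimate at $\alpha=0$ determines $j$. □

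For a model $M=(\pi,\ell)$, define a linear map $\Gamma_M(c,j,v,u)=(\rho_0,\rho)$ by
$$\rho_0=j-\frac{cJ_M(P^0)}{\kappa H}-\frac1H\sum_{x,a}d_M^{P^0}(x)\pi(a|x)u(x,a),$$
$$\rho(x)=v(x)-c\epsilon\ell(x)-\sum_a\pi(a|x)\big[P^0(\cdot|x,a)\cdot v+\kappa\epsilon\,u(x,a)\big],$$
where $x$ ranges over layers $1,\dots,H-1$ and $\rho(x_H)=0$. Bounding each term gives $\|\Gamma_Mz\|\le8\kappa\|z\|_2$ for every $z\in\mathbb R^n$.

Let $D_P(M,M')$ be the distance between the profiles of $P$ under two models. It is symmetric in the models.

**Lemma 7.** *For all models $M,M'$ and all $P\in\mathcal I$,*
$$\tfrac12\|\Gamma_M\psi_{M'}(P)\|\le D_P(M,M')\le H\|\Gamma_M\psi_{M'}(P)\|.$$

*Proof.* At $\psi_M(P)$, we have $\rho_0=0$ by (2), and $\rho$ is constant on each layer by the Bellman equation. Let $(e_0,e)$ be the profile under $M'$ minus that under $M$, and let $(\rho_0,\rho)=\Gamma_M\psi_{M'}(P)$. Linearity and (1) give
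$$\rho=e-P^\pi e\ \text{ up to a constant on each layer},\qquad|\rho_0-e_0|\le\max_h\mathrm{sp}_h(e).$$
Since $\mathrm{sp}_h(P^\pi e)\le\mathrm{sp}_{h+1}(e)$, the first inequality follows.

Conversely, $\mathrm{sp}_h(e)\le\mathrm{sp}_h(\rho)+\mathrm{sp}_{h+1}(e)$ and $\mathrm{sp}_H(e)=0$. Hence $\mathrm{sp}_h(e)\le(H-1)\|(\rho_0,\rho)\|$ for all $h\ge1$, and $|e_0|\le H\|(\rho_0,\rho)\|$. □

**Proof of Theorem 3.** Let $M$ be the true model. It is always admissible in step 1, and $D_P(M,M')\le2\delta$ for $P\in\mathcal S$.

**(Part 1)** *The list stays short.* Put $\alpha=\delta/(2\kappa)$ and
$$\Sigma=\alpha^2\,\mathrm{Id}+\sum_{P\in\mathcal S}\psi_M(P)\psi_M(P)^\top.$$
Suppose that $\psi=\psi_M(P^i)$ has $\psi^\top\Sigma^{-1}\psi\le1$. With $c_P=\psi_M(P)^\top\Sigma^{-1}\psi$ and $z=\alpha\Sigma^{-1}\psi$, we have
$$\psi=\sum_{P\in\mathcal S}c_P\psi_M(P)+\alpha z,\qquad\|c\|_2^2+\|z\|_2^2\le1.$$
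Applying $\Gamma_{M'}$ and Lemma 7 gives
$$D_{P^i}(M,M')\le4H\delta(\|c\|_1+\|z\|_2)\le4H\delta\sqrt{|\mathcal S|+1},$$
so $P^i$ is not added in step 3.

Every addition therefore at least doubles $\det\Sigma$. After $s$ additions, bounding the determinant by the trace gives $2^s\le(1+sH^2/\alpha^2)^n$. Thus $s=\widetilde{\mathcal O}(n)$.

**(Part 2)** *The last model is accurate.* When step 4 is reached, $D_{P^i}(M,M')\le6H\delta\sqrt{s+1}$ for every $i$. For any $P\in\mathcal I$, expand $\psi_{M'}(P)$ in the spanner and apply $\Gamma_M$. Lemma 7 gives $D_P(M,M')\le24H^2n\delta\sqrt{s+1}$. Hence
$$\max_{P\in\mathcal I}|J_M(P)-J_{M'}(P)|=\widetilde{\mathcal O}(\kappa H^3n^{3/2}\delta).$$
The algorithm measures $\widetilde{\mathcal O}(n^2)$ profiles, and each episode costs at most $H$. By Lemma 6,
$$R_T=\widetilde{\mathcal O}\big(n^3H^9/\delta^2+\kappa H^3n^{3/2}\delta T\big)=\widetilde{\mathcal O}\big(H^5n^2(\kappa T)^{2/3}\big).\qquad\square$$

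### Proofs of the Lower Bounds

Let $A=\{0,1\}$ and $X_h=\{g_h,b_h\}$ for $1\le h<H$. For a binary word $c=(c_2,\dots,c_{H-2})$, define a deterministic configuration $P^c$ as follows.

- It sends $x_0$ to $g_1$, and both states of $X_1$ to $g_2$.
- For $2\le h\le H-2$, it sends $(g_h,c_h)$ to $g_{h+1}$ and all other pairs of the layer to $b_{h+1}$.

The convex hull $\mathcal L$ of these configurations is a product of segments, so it is rectangular.

Agent $s$ plays $s_h$ at $g_h$ for $2\le h\le H-2$, and plays $0$ elsewhere. The loss is Bernoulli$(\frac12-\Delta)$ at $g_{H-1}$ and Bernoulli$(\frac12)$ at $b_{H-1}$. It is $1$ at $b_1$ and $0$ at all other states.

Let $q_s(P)$ be the probability that agent $s$ reaches $g_{H-1}$. If $\mathcal I\supseteq\mathcal L$, then $P^s$ is optimal, and $P$ has gap at least $\Delta(1-q_s(P))$.

Suppose $P=(1-\alpha)P'+\alpha P''$ with $P'\in\mathcal L$ and $P''$ arbitrary. Let $a_h$ be the probability of visiting $g_h$, averaged over uniform $s$. Visiting $g_h$ does not depend on $s_h$, so $a_{h+1}\le a_h/2+\alpha$ for $2\le h\le H-2$. Therefore
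$$\operatorname{avg}_sq_s(P)\le2^{-(H-3)}+2\alpha.\tag{5}$$

For $\Delta=0$, the law $\mathbb P_0$ of the configurations and observations does not depend on $s$. Put $n_s=\sum_tq_s(P_t)\in[0,T]$.

**Lemma 8.** *Let $\mathcal I\supseteq\mathcal L$. If an algorithm has $\operatorname{avg}_s\mathbb E_0n_s\le\nu$, where $1\le\nu\le T/4$, then $R_T\ge T/(10\sqrt\nu)$ on some instance.*

*Proof.* Take $\Delta=1/(5\sqrt\nu)$, and let $\mathbb P_s$ be the law under agent $s$. For that agent, changing $\Delta$ affects only the loss at $g_{H-1}$. Since $\mathrm{kl}(\frac12,\frac12-\Delta)\le3\Delta^2$, data processing and the chain rule give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_s)\le3\Delta^2\mathbb E_0n_s.$$
By Pinsker's and Jensen's inequalities,
$$\operatorname{avg}_s\mathbb E_sn_s\le\nu+T\Delta\sqrt{3\nu/2}\le T/2.$$
The average regret is thus at least $\Delta T/2$. □

**Proof of Theorem 2.** Let $\mathcal P$ be the set of all configurations, and take $\mathcal I=(1-\frac1\kappa)\mathcal L+\frac1\kappa\mathcal P$. This set is rectangular, contains $\mathcal L$, and is $\kappa$-round with $\epsilon=1/\kappa$. By (5), Lemma 8 applies with $\nu=\max\{1,3T/\kappa\}$. The result follows because $10\sqrt3<18$. □

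**Proof of Theorem 4.** Let $\mathcal P_1$ be the set of all configurations that send $x_0$ to $b_1$, and take $\mathcal I=\mathrm{conv}(\mathcal L\cup\mathcal P_1)$.

This set is $1$-round with $\epsilon=1$. For $y$ beyond the first layer, choose $U^y$ in $\mathcal P_1$. For the first layer, let $U^{g_1}$ be some $P^c$, and let $U^{b_1}$ be the same configuration with $x_0$ redirected to $b_1$.

Each $P_t$ has the form required by (5), with $\alpha_t$ equal to the probability of visiting $b_1$. For $\Delta=0$ the regret is $\mathbb E_0\sum_t\alpha_t$. If this is at least $T^{2/3}/8$, we are done. Otherwise, (5) and $8\le T\le2^{H-3}$ give
$$\operatorname{avg}_s\mathbb E_0n_s\le1+\tfrac14T^{2/3}\le\tfrac12T^{2/3}\le\tfrac14T.$$
Lemma 8 with $\nu=T^{2/3}/2$ yields $R_T\ge\frac{\sqrt2}{10}T^{2/3}\ge T^{2/3}/8$. □
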